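# The price of convexity in variable selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex penalties recover the support of a sparse regression vector on well-conditioned designs, whereas the Lasso needs an irrepresentable condition. We show that no convex penalty can match them, even one that is non-separable and tailored to the design. The best achievable performance is governed by the largest total length of a chain of successive regressions on $k$ variables. This length gives a lower bound for every convex penalty, and it defines an atomic norm that nearly attains the bound. For any fixed condition number above one, recovering the support with a norm takes $e^{\Theta(k)}$ times more samples in the worst case than nonconvex selection. For bounded signals with smallest coefficient $b$ and logarithmic sparsity, the sample size scales as $b^{-4}$ instead of $b^{-2}$, up to an arbitrarily small change in the exponent. Finally, on every design with $p\ge 2n$ variables, a convex penalty that avoids false discoveries has worst-case error exponential in $k/\sqrt n$.

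## 1 Introduction

Many learning problems, such as graph estimation, gene screening or sparse coding, ask which variables enter a linear model. The standard approach adds a penalty to the least-squares loss and reads the variables off the support of the minimizer. A convex penalty is attractive because it creates no spurious local minima and gives a fit that is stable in the data.

The Lasso selects the right variables only under an irrepresentable condition, which can fail on very well-conditioned designs (Zhao and Yu, 2006; Zou, 2006; Wainwright, 2009). Nonconvex penalties such as SCAD and MCP need only eigenvalue conditions. They then find the support and estimate the coefficients at the parametric rate (Fan and Li, 2001; Zhang, 2010). Loh and Wainwright (2017) presented this contrast as a case for nonconvex regularization.

The contrast, however, involves a single convex penalty. Others have been designed for correlated variables, including the elastic net, the trace Lasso and the $k$-support norm (Jia and Yu, 2010; Grave et al., 2011; Argyriou et al., 2012). General theory attaches an irrepresentable condition to each penalty of a large family (Lee et al., 2015; Vaiter et al., 2015), but does not say whether a given design admits a penalty satisfying it, or at what cost. Lower bounds for estimation cover separable penalties (Zhang et al., 2017), preconditioned $\ell_1$ norms (Kelner et al., 2021), and proportional asymptotics with random designs (Celentano and Montanari, 2022; Tan et al., 2026). Closest to our argument, Bellec (2018) studied the bias of convex estimators at large signals. To our knowledge, it has remained open whether the best convex penalty for a design can select variables as well as nonconvex ones.

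In this work we settle the question. Every design on which sparse vectors are identifiable admits a norm that selects consistently. Convexity nevertheless has a cost, which we determine for each design up to the sparse eigenvalues and factors polynomial in $k$ and $\log p$. The cost can be exponential in $k$.

### 1.1 Contributions and organization of the paper

- **Regression chains and two norms (Section 2).** We introduce the chain constant of a design and two atomic norms, one for arbitrary signals and one for bounded signals.
- **The best convex penalty (Section 3).** Every convex penalty that avoids false discoveries has error at least the noise level times the chain constant. Our first norm attains this up to a factor of order $\sqrt{k\log(ep/k)}$. For norms, we also give lower bounds under data-driven tuning and Gaussian covariates.
- **Bounds on the chain constant (Section 4).** Its worst-case value at condition number $\kappa$ lies between $(\kappa/132)^{k/2}$ and $(17\kappa)^{k/2}$, and is exponential in $k$ for every $\kappa>1$. We also bound it from below for every design with $p>n$, and we find the exact exponent for bounded signals.

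The proofs are given in the appendices.

### 1.2 Notations

We observe $y=X\beta^\star+\sigma g$, where $g\sim\mathcal N(0,I_n)$ and $X\in\mathbb R^{n\times p}$ has unit columns $X_j$. In the usual scaling, with columns of norm $\sqrt n$ and unit noise variance, this corresponds to $\sigma=n^{-1/2}$. We write $\|\beta\|_X=\|X\beta\|_2$. The canonical basis of $\mathbb R^p$ is $(e_j)$, and $\Phi$ is the standard normal distribution function.

Fix $1\le k\le p$. Let $\phi_-$ and $\phi_+$ be the extreme values of $\|\beta\|_X^2/\|\beta\|_2^2$ over $2k$-sparse vectors, and let $\kappa=\phi_+/\phi_-$. We assume $\phi_->0$, which says that $k$-sparse vectors are identifiable.

For a set $S$ of variables, $V_S$ is the span of its columns and $P_S$ is the orthogonal projector on $V_S$. If $|S|\le k$, then $\Pi_S\beta$ is the vector supported in $S$ with $X\Pi_S\beta=P_SX\beta$. For $0<b\le R\le\infty$, the signal class is
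$$
\Theta(k,b,R)=\{\beta:\ \|\beta\|_0\le k,\ \ |\beta_j|\ge b\text{ for all }j\in\operatorname{supp}\beta,\ \ \|\beta\|_X\le R\}.
$$

A *penalty* is a proper convex function $f:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ for which
$$
\min_\beta\ \tfrac12\|y-X\beta\|_2^2+f(\beta)\tag{1}
$$
has a minimizer $\hat\beta$ for every $y$. The penalty may depend on $X,\sigma,k,b,R$, and it includes its tuning parameter.

We say that $f$ *avoids false discoveries* on $\Theta$ if, for every $\beta^\star\in\Theta$, with probability at least $0.85$ some minimizer satisfies $\operatorname{supp}\hat\beta\subseteq\operatorname{supp}\beta^\star$. It *selects* on $\Theta$ if the same holds with equality of supports.

## 2 Regression chains and two atomic norms

### 2.1 The chain length of a vector

Regress a signal on at most $k$ variables, regress the resulting fit on another such set, and so on. The squared residuals sum to at most the squared norm of the signal. The residual norms themselves can have a much larger sum.

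**Definition 1 (chain length).** A *chain* from $\beta_0\in\mathbb R^p$ is a finite sequence $\beta_t=\Pi_{S_t}\beta_{t-1}$, $t=1,\dots,T$, with $|S_t|\le k$. Its length is $\sum_t\|\beta_{t-1}-\beta_t\|_X$. Let $\ell(\beta_0)$ be the supremum of these lengths, and set
$$
L_k(X)=\sup_{0<\|\beta\|_0\le k}\frac{\ell(\beta)}{\|\beta\|_X},\qquad \ell_{\max}=\max_j\ell(e_j).
$$
We call $L_k(X)$ the *chain constant*.

It is known that orbits of projections on finitely many subspaces of a Euclidean space have bounded length (Güntürk and Thao, 2019). Theorem 12 gives a bound that does not depend on the number of variables.

**Lemma 2.** The function $\ell$ is a finite seminorm, and $\ell\ge\|\cdot\|_X$. For every $\beta$ and every $|S|\le k$,
$$
\ell(\beta)\ge\|\beta-\Pi_S\beta\|_X+\ell(\Pi_S\beta).\tag{2}
$$
Moreover, $\ell_{\max}\le L_k(X)\le\sqrt{k/\phi_-}\;\ell_{\max}$.

### 2.2 Two atomic norms

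The atomic norm of a compact symmetric spanning set is the gauge of its convex hull (Chandrasekaran et al., 2012). We use two constructions that Richard et al. (2014) applied to sparse matrix factorization. The first places a norm on each sparse block and takes the convex hull of the unit balls. The second keeps only atoms with no small nonzero entries.

**Definition 3 (chain norm).** $\Omega$ is the atomic norm with atoms $\{a:\|a\|_0\le k,\ \ell(a)\le1\}$.

**Definition 4 (separated norm).** For $0<\gamma\le1$, $\widetilde\Omega_\gamma$ is the atomic norm with atoms
$$
\{a:\ \|a\|_0\le k,\ \ \|a\|_X=1,\ \ |a_j|\ge\gamma\text{ for all }j\in\operatorname{supp}a\}.
$$

We do not claim that either norm is computable in polynomial time. Their role is to show that our lower bounds are tight.

## 3 Selecting variables with a convex penalty

### 3.1 A lower bound for every convex penalty

To avoid false discoveries at a signal, the value of (1) must grow at rate about $\sigma$ in every direction orthogonal to the true variables. Each step of a chain is such a direction. The increments add up along the chain, and convexity turns their sum into a bias at its starting point.

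**Proposition 5.** Let $f$ avoid false discoveries on $\Theta$. Let $\beta_0,\dots,\beta_T$ be a chain with $\beta_T=0$ and $\beta_1,\dots,\beta_T\in\Theta$, and put
$$
\Lambda=\sigma\sum_{t=1}^T\big(\|\beta_{t-1}-\beta_t\|_X-\sigma\big).
$$
When $\beta^\star=\beta_0$, we have $\|\beta_0\|_X\,\mathbb E\|\hat\beta-\beta_0\|_X\ge\Lambda$. If $f$ is a norm, then also $f(\beta_0)\ge\Lambda$.

**Theorem 6.** Let $b>0$ be arbitrary.

1. Every penalty that avoids false discoveries on $\Theta(k,b,\infty)$ satisfies
$$
\sup_{\beta^\star\in\Theta(k,b,\infty)}\mathbb E\|\hat\beta-\beta^\star\|_X\ge\sigma L_k(X).
$$
2. If a norm selects on $\Theta(k,b,\infty)$, then $b\ge\sigma(\ell_{\max}-1)$.

### 3.2 Performance of the two norms

For $\delta\in(0,1)$, let
$$
\lambda_0=\sigma\Big(\sqrt k+\sqrt{2k\log(ep/k)+2\log(2/\delta)}\Big).
$$

**Theorem 7.** Let $f=\lambda_0\Omega$ and let $\beta^\star$ be $k$-sparse. With probability at least $1-\delta$, the minimizer is unique, is supported in $\operatorname{supp}\beta^\star$, and satisfies
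$$
\|\hat\beta-\beta^\star\|_X\le2\lambda_0L_k(X).
$$
On this event it has the signs of $\beta^\star$ if all nonzero $|\beta_j^\star|$ exceed $2\lambda_0L_k(X)/\sqrt{\phi_-}$.

No incoherence assumption is needed. By Lemma 2, this matches both parts of Theorem 6 up to factors polynomial in $k$, $\log p$ and $1/\phi_-$. For bounded signals, the chain constant can be replaced by the ratio $R/b$.

**Theorem 8.** Let $2\lambda_0/\sqrt{\phi_-}\le b\le R<\infty$, and let $f=\lambda\widetilde\Omega_\gamma$ with
$$
\gamma=\frac b{4R},\qquad\lambda=\frac{8\lambda_0R}{b\sqrt{\phi_-}}.
$$
For $\beta^\star\in\Theta(k,b,R)$, with probability at least $1-\delta$, the minimizer is unique, is supported in $\operatorname{supp}\beta^\star$, and satisfies $\|\hat\beta-\beta^\star\|_X\le2\lambda$. On this event it has the signs of $\beta^\star$ if $b^2>16\lambda_0R/\phi_-$.

**Remark 9.** Part 2 of Theorem 6 does not extend from norms to all penalties. Let $f$ be the closed convex envelope of the function equal to $\frac12\|\beta\|_X^2$ on $\Theta(k,b/4,\infty)$ and to $+\infty$ elsewhere. If $b\ge8\lambda_0/\sqrt{\phi_-}$, then with probability at least $1-\delta$ half the least-squares estimate on the true support is a minimizer. This penalty finds the support, but its error is proportional to the signal. Part 1 says that some loss of accuracy is unavoidable.

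### 3.3 Data-driven tuning and random designs

In this subsection, $\ell_{\max}$ refers to a fixed design $X_0$ and sparsity $k$. The first result rules out every tuning rule, including one that knows $\beta^\star$.

**Proposition 10.** Let $X$ consist of two mutually orthogonal copies of $X_0$, and let $f$ be a norm. Suppose that for every $\beta^\star\in\Theta(k+1,b,\infty)$, with probability at least $0.85$, there are $\lambda\ge0$ and a minimizer $\hat\beta$ for $\lambda f$ with
$$
\operatorname{supp}\hat\beta\subseteq\operatorname{supp}\beta^\star,\qquad\|\hat\beta-\beta^\star\|_X\le B.
$$
Then $B\ge\sigma\ell_{\max}/6$.

In the second result the signal is fixed before the covariates are drawn.

**Proposition 11.** Let $n\ge2k$, and let the rows of $\sqrt n\,X$ be independent $\mathcal N(0,X_0^\top X_0)$ vectors. Let $f$ be a norm that does not depend on the sample. If $f$ selects on $\Theta(k,b,\infty)$, with probability taken over both $X$ and $g$, then $b\ge\sigma(\ell_{\max}/15-1)$.

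## 4 Bounds on the chain constant

### 4.1 Well-conditioned designs

Chain lengths depend only on $X^\top X$. The examples below can therefore be realized for every $n\ge p$.

**Theorem 12.**

1. Every design satisfies $L_k(X)\le(17\kappa)^{k/2}$.
2. For every $\kappa_0\ge132$, there is a design with $p=2k$ whose Gram matrix has condition number at most $\kappa_0$, and for which $\ell_{\max}\ge(\kappa_0/132)^{k/2}$.
3. For every $\kappa_0>1$, there is a design whose Gram matrix has condition number at most $\kappa_0$, and for which $\ell_{\max}\ge2^{\lfloor c^2(k-1)/4\rfloor}$, where $c=\min\{\frac12,1-\kappa_0^{-1/4}\}$.

On the designs of parts 2 and 3, thresholding ordinary least squares finds the support once $b\ge C(\kappa_0)\,\sigma\sqrt{\log (2p)}$. Any norm needs $b\ge\sigma(\ell_{\max}-1)$.

### 4.2 Designs with more variables than observations

When $p>n$, no special construction is needed.

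**Theorem 13.** Every design with $p>n$ satisfies
$$
\ell_{\max}\ge(1+\omega)^k,\qquad\omega=\sqrt{\frac{p-n}{n(p-1)}}.
$$

The number $\omega$ is the coherence bound of Welch (1974), and $\omega\ge(2n)^{-1/2}$ when $p\ge2n$. Suppose that on such a design some convex penalty avoids false discoveries on $\Theta(k,b,\infty)$ with expected error at most $K\sigma$. Theorems 6 and 13 then force
$$
n\ge\frac{k^2}{8\log^2K}.
$$
Conversely, the Lasso succeeds when the coherence is a small multiple of $1/k$ (Tropp, 2006), which random designs achieve with $n$ of order $k^2\log p$. So the quadratic sample size in coherence-based guarantees is necessary, up to logarithms, for all convex penalties with polynomial $K$.

This statement concerns all signals on a given design. It does not conflict with the $k\log p$ threshold for one signal and an independently drawn design (Wainwright, 2009).

### 4.3 The bounded case

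Theorem 6 uses signals with coefficients of very different sizes. Bounding the signal limits this range, but a polynomial loss remains, even at logarithmic sparsity.

**Theorem 14.** Fix $\kappa_0>1$ and $\varepsilon\in(0,1)$. There is a constant $C=C(\kappa_0,\varepsilon)$ with the following property. For all $0<b\le R<\infty$, there are $k\le C\log(eR/b)$, $p\le2(R/b)^2$, and a design whose Gram matrix has condition number at most $\kappa_0$, such that for every $\sigma\le b/2$:

1. every penalty that avoids false discoveries on $\Theta(k,b,R)$ satisfies, at some $1$-sparse $\beta^\star\in\Theta(k,b,R)$,
$$
\mathbb E\|\hat\beta-\beta^\star\|_X\ge C^{-1}\sigma(R/b)^{1-\varepsilon};
$$
2. if a norm selects on $\Theta(k,b,R)$, then $b\ge C^{-1}\sigma(R/b)^{1-\varepsilon}$.

Theorem 8 matches both parts up to $\varepsilon$ and logarithmic factors. Take $R=1$ and $\sigma=n^{-1/2}$. Then the product of the selection threshold $b$ and the estimation error is essentially at least $n^{-1/2}$. A convex penalty can thus make both of order about $n^{-1/4}$ at best, while nonconvex penalties make both of order about $n^{-1/2}$. Table 1 summarizes the sample sizes.

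| Method | $R=1$ and $k\ge C\log(e/b)$ | $R=\infty$ |
|---|---|---|
| Nonconvex penalty or thresholding | $b^{-2}$ | $b^{-2}$ |
| Lasso | inconsistent | inconsistent |
| Best norm for the design | between $b^{-4+2\varepsilon}$ and $b^{-4}$ | $e^{\Theta(k)}\,b^{-2}$ |

*Table 1: Worst-case sample size for support recovery as $b\to0$, at a fixed condition number $\kappa_0>1$ and for $k$ larger than a constant. Factors polynomial in $k$ and $\log p$ are omitted.*

## 5 Conclusion

A suitable norm always removes the irrepresentable condition, but the price is the chain constant, and no convex penalty pays less. This gives a case for nonconvex regularization that holds against the whole class of convex penalties.

Our lower bounds are worst-case over signals, and they concern penalized least squares. They do not apply to methods that threshold the minimizer, build the penalty from the response (Zou, 2006), or change the loss (Jia and Rohe, 2015). The price of convexity for signals with random signs remains open.

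## A Upper bound on the chain length (proofs of Theorem 12, part 1, and Lemma 2)

**Proof [Theorem 12, part 1].** Let $Q=\sqrt{17\kappa}$ and $\Delta_A(\beta)=\|\beta-\Pi_A\beta\|_X$. Call a chain *anchored at* $A$ if $|A\cup\operatorname{supp}\beta_0|\le k$ and every $S_t$ contains $A$. Along such a chain, $\Pi_A\beta_t$ is constant and
$$
\Delta_A(\beta_{t-1})^2-\Delta_A(\beta_t)^2=\|\beta_{t-1}-\beta_t\|_X^2.\tag{3}
$$

Put $K_0=0$ and $K_r=Q^r$ for $r\ge1$. We show by induction on $r=k-|A|$ that an anchored chain has length at most $K_r\Delta_A(\beta_0)$. The case $A=\emptyset$ is the claim. If $r=0$, the chain is constant.

For $r\ge1$, we cut the chain into phases. Consider a phase starting at a point $\beta$ of the chain. If $\beta$ is supported in $A$, the rest of the chain is constant. Otherwise, let $a_1\ge a_2\ge\cdots$ be the magnitudes of its at most $r$ nonzero entries outside $A$. Choose $s$ maximizing $Q^sa_s$, let $A'$ be $A$ together with the first $s$ of these coordinates, and put $h=\sqrt{\phi_-}\,a_s$.

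We have $a_i\le Q^{s-i}a_s$ for all $i$, and $Q^2-1\ge16\kappa$. Summing geometric series gives
$$
\Delta_{A'}(\beta)\le\Big(\phi_+\sum_{i>s}a_i^2\Big)^{1/2}\le\frac h4,\qquad
\Delta_A(\beta)\le\Big(\phi_+\sum_ia_i^2\Big)^{1/2}\le\frac{Q^sh}4.\tag{4}
$$

The phase ends with the first step whose set does not contain $A'$. Let $\beta'$ be the point reached by that step, and let $d$ be the length of the step.

The earlier steps of the phase are anchored at $A'$. By induction their total length is at most $K_{r-s}h/4$, and they stay within distance $2\Delta_{A'}(\beta)\le h/2$ of $\beta$. On the other hand, $\beta'$ vanishes at a coordinate where $|\beta_j|\ge a_s$. Since $\beta'-\beta$ is $2k$-sparse, $\|\beta'-\beta\|_X\ge h$. Hence $d\ge h/2$, and the phase has length at most
$$
d\,(1+K_{r-s}/2)\le d\,Q^{r-s}.
$$
By (3) and (4),
$$
\Delta_A(\beta)-\Delta_A(\beta')\ge\frac{d^2}{2\Delta_A(\beta)}\ge\frac d{Q^s}.
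$$
Each complete phase therefore has length at most $Q^r\big(\Delta_A(\beta)-\Delta_A(\beta')\big)$. A final incomplete phase has length at most $K_{r-s}\Delta_{A'}(\beta)\le Q^r\Delta_A(\beta)$. Summing over phases completes the induction. ∎

**Proof [Lemma 2].** For fixed sets $S_1,\dots,S_T$, the length is a seminorm in $\beta_0$. The supremum $\ell$ is thus subadditive and absolutely homogeneous. It is finite on each $e_j$ by the preceding proof, hence everywhere.

Taking $S_1=\emptyset$ gives $\ell\ge\|\cdot\|_X$, and taking $S_1=S$ gives (2). Finally, $\|e_j\|_X=1$, and every $k$-sparse $\beta$ satisfies $\ell(\beta)\le\ell_{\max}\|\beta\|_1\le\ell_{\max}\sqrt{k/\phi_-}\,\|\beta\|_X$. ∎

## B Proofs of results in Section 3

### B.1 Lower bounds

Let $M(y)$ be the optimal value of (1), and let $\hat y(y)=X\hat\beta$. The function $M$ is finite and convex, being a partial minimum of a jointly convex function. Evaluating the objective for $y'$ at a minimizer for $y$ gives
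$$
M(y')\le M(y)+\langle y-\hat y(y),y'-y\rangle+\tfrac12\|y'-y\|_2^2.
$$
Hence $M$ is differentiable with $\nabla M(y)=y-\hat y(y)$, and the fit is unique.

Adding the optimality conditions at $y$ and $y'$ gives
$$
\|\hat y(y)-\hat y(y')\|_2^2\le\langle y-y',\hat y(y)-\hat y(y')\rangle,
$$
so $\hat y$ is $1$-Lipschitz. It follows that $\bar M(x)=\mathbb E\,M(x+\sigma g)$ is convex and differentiable, with
$$
\nabla\bar M(x)=x-\mathbb E\,\hat y(x+\sigma g).\tag{5}
$$

We use two standard facts. Let $E$ be a closed set of standard Gaussian measure at least $\Phi(a)$.

- Its closed $u$-neighborhood has measure at least $\Phi(a+u)$, by Gaussian isoperimetry (Borell, 1975).
- Its translate by a vector of length $s$ has measure at least $\Phi(a-s)$, by the Neyman–Pearson lemma.

**Lemma 15.** Let $f$ avoid false discoveries on $\Theta$. If $\beta\in\Theta$ and $v\perp V_{\operatorname{supp}\beta}$, then
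$$
\bar M(X\beta+v)-\bar M(X\beta)\ge\sigma\|v\|_2-\sigma^2.
$$

**Proof.** Assume $v\ne0$ and put $\bar v=v/\|v\|_2$. The function $\psi(g)=\sigma^{-1}\langle\hat y(X\beta+\sigma g),\bar v\rangle$ is $1$-Lipschitz. It vanishes whenever there is no false discovery, so its zero set has measure at least $0.85>\Phi(1)$. The two facts above give, for $s,u\ge0$,
$$
\mathbb P\big(\psi(g+s\bar v)>u\big)\le1-\Phi(1+u-s).
$$
Integrating in $u$ yields $\mathbb E\psi(g+s\bar v)\le\mathbb E(Z+s-1)_+$, where $Z\sim\mathcal N(0,1)$. By (5) and $X\beta\perp\bar v$,
$$
\frac{d}{ds}\bar M(X\beta+\sigma s\bar v)=\sigma^2\big(s-\mathbb E\psi(g+s\bar v)\big)\ge\sigma^2\big(1-\mathbb E(1-Z-s)_+\big).
$$
Integrate over $0\le s\le\|v\|_2/\sigma$, and use
$$
\int_0^\infty\mathbb E(1-Z-s)_+\,ds=\tfrac12\mathbb E(1-Z)_+^2\le1.\qquad∎
$$

**Proof [Proposition 5].** The vector $X(\beta_{t-1}-\beta_t)$ is orthogonal to $V_{S_t}$, and $\operatorname{supp}\beta_t\subseteq S_t$. Summing Lemma 15 over the chain gives $\bar M(X\beta_0)-\bar M(0)\ge\Lambda$. By convexity and (5),
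$$
\Lambda\le\langle\nabla\bar M(X\beta_0),X\beta_0\rangle=\mathbb E\langle X\beta_0-X\hat\beta,X\beta_0\rangle=\mathbb E\langle y-X\hat\beta,X\beta_0\rangle.
$$
The first claim follows from the Cauchy–Schwarz inequality. If $f$ is a norm, optimality gives $\langle y-X\hat\beta,X\beta_0\rangle\le f(\beta_0)$, which proves the second. ∎

**Lemma 16.** If a norm $f$ selects on a class containing $be_j$, then $f(e_j)\le b+\sigma$.

**Proof.** Take $\beta^\star=be_j$. A minimizer with support $\{j\}$ can exist only if $|\langle X_j,y\rangle|>f(e_j)$, and $\langle X_j,y\rangle$ has the law of $b+\sigma Z$. If $f(e_j)>b+\sigma$, this event has probability at most $\mathbb P(|Z|>1)<0.85$. ∎

**Proof [Theorem 6].** Take any chain from a nonzero $k$-sparse $\beta_0$ and append a step with $S=\emptyset$. Let the resulting chain have length $L$ and $T$ steps. After multiplication by a large enough $N$, all its points lie in $\Theta(k,b,\infty)$. At $\beta^\star=N\beta_0$, Proposition 5 gives
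$$
\mathbb E\|\hat\beta-\beta^\star\|_X\ge\frac{\sigma(L-T\sigma/N)}{\|\beta_0\|_X}.
$$
Letting $N\to\infty$ and taking the supremum over chains and starting points proves part 1. For a norm, the same limit gives $f(\beta_0)\ge\sigma\ell(\beta_0)$. Taking $\beta_0=e_j$ and applying Lemma 16 proves part 2. ∎

### B.2 Upper bounds

Let $S=\operatorname{supp}\beta^\star$ and $w=(I-P_S)y=\sigma(I-P_S)g$. For a projector $P$ of rank at most $k$, Gaussian concentration gives $\mathbb P(\|Pg\|_2\ge\sqrt k+t)\le e^{-t^2/2}$. We apply this to $P_S$ and to the $\binom pk\le(ep/k)^k$ projectors $P_{S\cup J}-P_S$ with $|J|=k$. With probability at least $1-\delta$, there is then a number $\nu<\lambda_0$ such that
$$
\sigma\|P_Sg\|_2\le\nu,\qquad
\langle w,Xa\rangle\le\nu\|a-\Pi_Sa\|_X\quad\text{for all }k\text{-sparse }a.\tag{6}
$$
We work on this event. Note that a $k$-sparse $a$ satisfies
$$
\|a-\Pi_Sa\|_X\ge\sqrt{\phi_-}\,\|a_{S^c}\|_2.\tag{7}
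$$
The next lemma is the usual dual certificate argument.

**Lemma 17.** Let $f=\lambda\|\cdot\|_{\mathcal A}$ for an atomic norm, and let $\tilde\beta$ be supported in $S$, with residual $r=y-X\tilde\beta$. Suppose that $\langle r,Xa\rangle\le\lambda$ for every atom $a$, strictly if $\operatorname{supp}a\not\subseteq S$, and that $\langle r,X\tilde\beta\rangle\ge f(\tilde\beta)$. Then $\tilde\beta$ is the unique minimizer of (1).

**Proof.** The assumptions give $X^\top r\in\partial f(\tilde\beta)$, so $\tilde\beta$ is a minimizer. Any minimizer $\hat\beta$ has the same residual, and hence $\langle r,X\hat\beta\rangle=f(\hat\beta)$. An optimal atomic decomposition of $\hat\beta$, which exists by compactness, can then use only atoms supported in $S$. Since $X$ is injective on such vectors, $\hat\beta=\tilde\beta$. ∎

**Proof [Theorem 7].** Let $\tilde\beta$ minimize $\frac12\|y-X\beta\|_2^2+\lambda_0\ell(\beta)$ over vectors supported in $S$. Its residual is $r=u+w$ with $u\in V_S$. Optimality gives $\langle u,X\beta\rangle\le\lambda_0\ell(\beta)$ for all $\beta$ supported in $S$, with equality at $\tilde\beta$. For an atom $a$, (6) and (2) give
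$$
\langle r,Xa\rangle\le\lambda_0\ell(\Pi_Sa)+\nu\|a-\Pi_Sa\|_X\le\lambda_0-(\lambda_0-\nu)\|a-\Pi_Sa\|_X.
$$
Also $\langle r,X\tilde\beta\rangle=\lambda_0\ell(\tilde\beta)\ge\lambda_0\Omega(\tilde\beta)$. By (7) and Lemma 17, $\hat\beta=\tilde\beta$.

Testing optimality on the vector $\beta$ supported in $S$ with $X\beta=u$ gives $\|u\|_2\le\lambda_0L_k(X)$. Since $X(\hat\beta-\beta^\star)=\sigma P_Sg-u$ and $L_k(X)\ge1$, the error is at most $2\lambda_0L_k(X)$. The claim on signs follows from $\|\hat\beta-\beta^\star\|_\infty\le\|\hat\beta-\beta^\star\|_X/\sqrt{\phi_-}$. ∎

**Proof [Theorem 8].** Suppose that $S\ne\emptyset$, and let $\bar\beta$ be the least-squares estimate on $S$. By (6), $\|\bar\beta-\beta^\star\|_X<\lambda_0\le b\sqrt{\phi_-}/2$. Thus $\bar\beta$ has the signs of $\beta^\star$, its nonzero entries have magnitude at least $b/2$, and $\|\bar\beta\|_X\le2R$. In particular, $\bar a=\bar\beta/\|\bar\beta\|_X$ is an atom.

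Put $\tilde\beta=(\|\bar\beta\|_X-\lambda)_+\,\bar a$. Its residual is $r=u+w$ with $u=\min\{\lambda,\|\bar\beta\|_X\}\,X\bar a$. If $S=\emptyset$, put $\tilde\beta=0$ and $u=0$. In both cases,
$$
\langle r,X\tilde\beta\rangle=\lambda\|\tilde\beta\|_X\ge\lambda\widetilde\Omega_\gamma(\tilde\beta).
$$
For an atom $a$ with $d=\|a-\Pi_Sa\|_X$,
$$
\langle r,Xa\rangle\le\lambda\sqrt{1-d^2}+\nu d\le\lambda-d\,(\lambda d/2-\nu).
$$
If $a$ is supported in $S$, then $d=0$. Otherwise (7) gives $d\ge\gamma\sqrt{\phi_-}$, so $\lambda d/2\ge\lambda_0>\nu$. Lemma 17 gives $\hat\beta=\tilde\beta$, whose error is at most $\lambda+\lambda_0\le2\lambda$.

Finally, if $S\neq\emptyset$ and $b^2>16\lambda_0R/\phi_-$, then $\|\bar\beta\|_X\ge b\sqrt{\phi_-}/2>\lambda$. Hence $\hat\beta$ is a positive multiple of $\bar\beta$. ∎

**Proof [Remark 9].** Let $\beta^\star\in\Theta(k,b,\infty)$. As above, $\tilde\beta=\bar\beta/2$ lies in $\Theta(k,b/4,\infty)$, and its residual is $r=X\tilde\beta+w$. For any $a$ in this class, (7) shows that $d=\|a-\Pi_Sa\|_X$ is either zero or at least $2\lambda_0$. Therefore
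$$
\langle w,Xa\rangle\le\nu d\le d^2/2\le\tfrac12\|a-\tilde\beta\|_X^2.
$$
Equivalently, $\frac12\|a\|_X^2\ge\frac12\|\tilde\beta\|_X^2+\langle r,X(a-\tilde\beta)\rangle$. This affine minorant is tight at $\tilde\beta$, so $X^\top r\in\partial f(\tilde\beta)$. ∎

### B.3 Tuning and random designs

Both proofs use the following observation about a norm $f$. If $z_N\in\partial f(\hat\beta_N)$ and $\hat\beta_N-N\beta$ stays bounded as $N\to\infty$, then
$$
\langle z_N,\beta\rangle\to f(\beta).\tag{8}
$$
Indeed, the $z_N$ are bounded and $\langle z_N,\hat\beta_N/N\rangle=f(\hat\beta_N/N)$.

**Proof [Proposition 10].** Choose $j$ maximizing $f(e_j)$. In the copy of $X_0$ not containing $j$, take a chain $(\beta_t)$ of length $L$ from a canonical vector to $0$. Put $\beta'_t=e_j+\beta_t$, so that $\|\beta'_t\|_X\le\sqrt2$. Fix a step with $v=\beta_{t-1}-\beta_t\ne0$, and let $\beta^\star=N\beta'_t$ with $N$ large.

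The events $\langle g,Xv\rangle\ge\|v\|_X/4$ and $\langle g,X\beta'_t\rangle\le0$ are independent, and their intersection has probability at least $0.2$. It therefore meets the event in the hypothesis. At a common outcome, the residual satisfies $X^\top r=\lambda z_N$ with $z_N\in\partial f(\hat\beta)$, and
$$
\lambda\langle z_N,v\rangle=\sigma\langle g,Xv\rangle\ge\sigma\|v\|_X/4,\qquad\lambda\langle z_N,\beta'_t\rangle\le\sqrt2B.
$$
In particular $\lambda>0$. Since $f(\beta'_{t-1})\ge\langle z_N,\beta'_t+v\rangle$, (8) gives
$$
f(\beta'_{t-1})\ge f(\beta'_t)\Big(1+\frac{\sigma\|v\|_X}{4\sqrt2B}\Big).
$$
Multiplying over the steps yields
$$
2f(e_j)\ge f(\beta'_0)\ge f(e_j)\Big(1+\frac{\sigma L}{4\sqrt2B}\Big).
$$
Thus $B\ge\sigma L/6$, and we take the supremum over such chains. ∎

**Proof [Proposition 11].** Take a chain for $X_0$ from $e_j$ to $0$. Fix a step, put $v=\beta_{t-1}-\beta_t$ and $S=\operatorname{supp}\beta_t$, and let $\beta^\star=N\beta_t$ with $N$ large.

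Let $\tilde\beta$ minimize (1) over vectors supported in $S$. Its residual $r$ is a function of $(X_S,g)$, and $\|r\|_2\ge\sigma\|(I-P_S)g\|_2$. A $\chi^2_d$ variable exceeds $d/4$ with probability at least $0.6$, directly for $d\le2$ and by Chernoff's bound for $d\ge3$. Hence $\|r\|_2\ge\sigma\sqrt{n/8}$ with probability at least $0.6$.

Since $(X_0^\top X_0v)_S=0$, the Gaussian vector $Xv$ is independent of $(X_S,g)$. So with probability at least $0.6\,(1-\Phi(1/4))\ge0.24$,
$$
\langle r,Xv\rangle\ge\frac{\|r\|_2\|v\|_{X_0}}{4\sqrt n}\ge\frac\sigma{12}\|v\|_{X_0}.
$$

On $S$ we have $\tilde\beta-\beta^\star=(X_S^\top X_S)^{-1}X_S^\top(\sigma g-r)$, and $|\langle X_i,r\rangle|\le f(e_i)$ for $i\in S$. With probability at least $0.95$, this difference is therefore bounded by a constant independent of $N$. With probability at least $0.85$, $\tilde\beta$ is a global minimizer, so that $X^\top r\in\partial f(\tilde\beta)$.

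These three events intersect. By (8), $f(\beta_{t-1})\ge f(\beta_t)+\sigma\|v\|_{X_0}/12$. Summing along chains gives $f(e_j)\ge\sigma\ell(e_j)/12$. Finally, selection at $\beta^\star=be_j$ and Markov's inequality give $0.85f(e_j)\le\mathbb E|\langle X_j,y\rangle|\le b+\sigma$. ∎

## C Lower bounds on the chain length (remaining proofs of Section 4)

### C.1 A recursion in the partial correlations

For $|S|\le k$, let $\ell_S(\beta)$ be the supremum of the lengths of chains from $\beta$ whose sets all contain $S$. This is a finite seminorm, and it vanishes on vectors supported in $S$. For $j\notin S$, put
$$
v_j^S=(I-P_S)X_j,\qquad\tau(S,j)=\frac{\ell_S(e_j)}{\|v_j^S\|_2}.
$$
The denominator is nonzero because any $k+1$ columns are independent. We have $\tau(S,j)\ge1$ and $\tau(\emptyset,j)=\ell(e_j)$. We write $S+i$ for $S\cup\{i\}$.

**Lemma 18.** Let $|S|<k$, and let $i,j\notin S$ be distinct. Let $\rho\in[0,1)$ be the absolute cosine of the angle between $v_i^S$ and $v_j^S$. Then
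$$
\tau(S,j)\ge\rho\,\tau(S,i)+\sqrt{1-\rho^2}\,\tau(S+i,j),\tag{9}
$$
$$
\sqrt{1-\rho^2}\,\tau(S,j)\ge\tau(S+i,j)+\rho\,\tau(S+j,i).\tag{10}
$$

**Proof.** A chain from $e_j$ whose sets contain $S+i$ can be extended by a regression on $S+i$. It then ends at $\Pi_{S+i}e_j$, and any chain whose sets contain $S$ can follow. Hence
$$
\ell_S(e_j)\ge\ell_{S+i}(e_j)+\ell_S(\Pi_{S+i}e_j).
$$
The $i$th coordinate of $\Pi_{S+i}e_j$ has magnitude $\rho\|v_j^S\|_2/\|v_i^S\|_2$, and $\|v_j^{S+i}\|_2=\sqrt{1-\rho^2}\,\|v_j^S\|_2$. This gives (9). Exchanging $i$ and $j$ in (9), and substituting the result for $\tau(S,i)$, gives (10). ∎

**Proof [Theorem 12, part 2].** Choose $\theta\in(0,\pi/2)$ with $\sin^2\theta=33/\kappa_0$. Take orthonormal vectors $u_1,\dots,u_{k+1},w_1,\dots,w_k$, and define for $t=1,\dots,k$
$$
X_{t^+}=u_t,\qquad X_{t^-}=\cos\theta\,u_t+\frac{\sin\theta}{\sqrt2}\,(w_t+u_{t+1}).
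$$

The Gram matrix of the columns $X_{t^-}$ is tridiagonal with off-diagonal entries below $1/2$, so its norm is at most $2$. Thus $\|\beta\|_X^2\le3\|\beta\|_2^2$. Split $\beta$ into its two groups of coordinates $\beta^+$ and $\beta^-$. The components along the $w_t$ give $\|\beta^-\|_2\le\sqrt2\|\beta\|_X/\sin\theta$, and then
$$
\|\beta^+\|_2\le\|\beta\|_X+\sqrt2\|\beta^-\|_2\le3\|\beta\|_X/\sin\theta.
$$
The condition number is therefore at most $3\cdot11/\sin^2\theta=\kappa_0$.

Let $A_t=\{1^+,\dots,t^+\}$. Given $A_{t-1}$, the variables $t^+$ and $t^-$ have partial correlation $\cos\theta$. Given $A_t$ with $t<k$, the variables $t^-$ and $(t+1)^+$ have partial correlation $1/\sqrt2$. By (10) and (9),
$$
\tau(A_{t-1},t^+)\ge\cot\theta\;\tau(A_t,t^-),\qquad\tau(A_t,t^-)\ge\tfrac1{\sqrt2}\,\tau(A_t,(t+1)^+).
$$
Iterating gives $\ell(e_{1^+})\ge(\cot^2\theta/2)^{k/2}\ge(\kappa_0/132)^{k/2}$. ∎

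### C.2 Designs with $p>n$

We first rescale a subset of the columns so that their leverage scores are equal. The argument is that of Barthe (1998) and Forster (2002).

**Lemma 19.** If $p>n$, there are a nonempty set $J$ of variables and weights $d_j>0$ such that, for each $j\in J$,
$$
d_jX_j=\sum_{i\in J\setminus\{j\}}c_{ij}\,d_iX_i\qquad\text{with}\quad\sum_i|c_{ij}|\le1/\omega.
$$

**Proof.** Let $J$ be a nonempty set, minimal for inclusion, with $|J|/\dim V_J\ge p/n$. Put $q=|J|$ and $h=\dim V_J/q\le n/p$. By minimality, every nonempty proper subset $J'$ has $\dim V_{J'}-h|J'|>0$. This number is a multiple of $1/q$, so it is at least $1/q$.

For $t\in\mathbb R^J$, with the determinant taken on $V_J$, let
$$
\Psi(t)=\log\det\Big(\sum_{j\in J}e^{t_j}X_jX_j^\top\Big)-h\sum_{j\in J}t_j.
$$
Sort $t_{(1)}\ge\dots\ge t_{(q)}$, and let $J_i$ be the set of the first $i$ indices. In the Cauchy–Binet expansion, keep only the basis chosen greedily in this order. Summation by parts gives, for a constant $C_0$ independent of $t$,
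$$
\Psi(t)\ge C_0+\sum_{i<q}(t_{(i)}-t_{(i+1)})(\dim V_{J_i}-hi)\ge C_0+\frac{t_{(1)}-t_{(q)}}q.
$$
Since $\Psi$ is invariant under adding a constant to all coordinates, it has a minimizer $t$.

Put $d_j=e^{t_j/2}$. Let $Y$ have columns $d_jX_j$, $j\in J$, and let $H$ be the projector on its row space. The equation $\nabla\Psi(t)=0$ says that $H_{jj}=h$ for all $j$, so $\sum_{i\ne j}H_{ij}^2=h(1-h)$. Since $YH=Y$, we may take $c_{ij}=H_{ij}/(1-h)$. Then
$$
\sum_i|c_{ij}|\le\sqrt{\frac{(q-1)h}{1-h}}\le\sqrt{\frac{(p-1)n}{p-n}}=\frac1\omega.\qquad∎
$$

**Proof [Theorem 13].** Normalize the weights of Lemma 19 so that $\max_jd_j=1$. For $S\subset J$ with $|S|\le k$ and $j\in J\setminus S$, put
$$
W(S,j)=\frac{\tau(S,j)}{d_j\|v_j^S\|_2}.
$$
We show by backward induction on $|S|$ that $W(S,j)\ge(1+\omega)^{k-|S|}$. This is clear when $|S|=k$.

If $|S|<k$, take the inner product of the identity in Lemma 19 with $v_j^S$. This produces an index $i\in J\setminus(S+j)$ with
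$$
d_i\,|\langle v_i^S,v_j^S\rangle|\ge\omega\,d_j\|v_j^S\|_2^2.
$$
Dividing (10) by $d_j\|v_j^S\|_2\sqrt{1-\rho^2}$ gives
$$
W(S,j)\ge W(S+i,j)+\rho\,\frac{d_i\|v_i^S\|_2}{d_j\|v_j^S\|_2}\,W(S+j,i)\ge W(S+i,j)+\omega\,W(S+j,i).
$$
This completes the induction. For $S=\emptyset$ and $j$ with $d_j=1$, we obtain $\ell(e_j)\ge(1+\omega)^k$. ∎

### C.3 Nearly orthogonal designs

**Lemma 20.** Let $0<c\le1/2$, and let $m\ge2$ and $D\ge0$ be integers. There is a design with $p\le2m^D$ whose Gram matrix has condition number at most $(1-c)^{-4}$, with the following property. For $k\ge1+D(m-1)$, some chain from a canonical vector to $0$ has length at least $(c\sqrt m)^D$, and all its steps and all its nonzero coefficients are at least $(c/\sqrt m)^D$.

**Proof.** Index the variables by the nodes of the complete $m$-ary tree of depth $D$, and take orthonormal vectors $z_u$. Put $X_u=z_u$ at a leaf, and otherwise
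$$
X_u=\frac c{\sqrt m}\sum_{w\text{ child of }u}X_w+\sqrt{1-c^2}\,z_u.
$$
By induction the columns have unit norm. Two columns are orthogonal unless one node is an ancestor of the other.

Let $N$ map $e_u$ to $m^{-1/2}\sum_{w\text{ child of }u}e_w$, so that $\|N\|_{\rm op}\le1$. The matrix $X(I-cN)$ has orthogonal columns with norms between $\sqrt{1-c^2}$ and $1$. The condition number of $X^\top X$ is thus at most
$$
\frac{(1+c)^2}{(1-c)^2(1-c^2)}\le(1-c)^{-4}.
$$

Start at the canonical vector of the root. At each step, choose a deepest node $u$ in the current support, and regress on the set obtained by replacing $u$ with its children, if it has any. These sets have at most $1+D(m-1)$ elements, and their columns are orthonormal.

Since $z_u$ is orthogonal to the new set, the step removes exactly the component along $z_u$. Every node at depth $d$ therefore enters with coefficient $(c/\sqrt m)^d$ and keeps it until it is removed. Each of the $m^D$ leaves contributes a step of length $(c/\sqrt m)^D$. An internal node contributes at least $\sqrt{1-c^2}\,(c/\sqrt m)^{D-1}\ge(c/\sqrt m)^D$. ∎

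**Proof [Theorem 12, part 3].** Apply Lemma 20 with the stated $c$, with $m=\lceil4/c^2\rceil$ and with $D=\lfloor c^2(k-1)/4\rfloor$. Then $c\sqrt m\ge2$ and $1+D(m-1)\le k$. If necessary, add orthonormal columns orthogonal to the design so that $p\ge k$. ∎

**Proof [Theorem 14].** Let $c=\min\{\frac12,1-\kappa_0^{-1/4}\}$. Choose $m\ge2$ so large that $q=\sqrt m/c$ satisfies $q^\varepsilon\ge c^{-2}$, which gives $c\sqrt m\ge q^{1-\varepsilon}$. Put
$$
D=\lfloor\log_q(R/b)\rfloor,\qquad k=1+D(m-1).
$$
The design of Lemma 20 then has $p\le2m^D\le2(R/b)^2$.

Multiply its chain by $R$. All its points lie in $\Theta(k,b,R)$, and all its steps are at least $Rq^{-D}\ge b\ge2\sigma$. The quantity $\Lambda$ of Proposition 5 therefore satisfies
$$
\Lambda\ge\frac{\sigma R}2(c\sqrt m)^D\ge\frac{\sigma R}{2q}\Big(\frac Rb\Big)^{1-\varepsilon}.
$$
Part 1 follows at $\beta^\star=Re_{\rm root}$. For a norm that selects, Proposition 5 and Lemma 16 give
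$$
\Lambda/R\le f(e_{\rm root})\le b+\sigma\le3b/2,
$$
which proves part 2. Both parts, and the bound on $k$, hold with $C=\max\{3q,m\}$. ∎
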